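# Tuning the Size and the Metric of the Uncertainty Set in Robust Reinforcement Learning: A Sharp Threshold at Twice the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (RL) takes a divergence and a radius as inputs, although both describe an environment that has not yet been seen. Shi and Chi (2022) asked how these choices can be made part of the algorithm. We study this question over the class of all $f$-divergences. The learner estimates a nominal model from history data and is then deployed against an adaptive nature. Told nothing about the uncertainty set, it must match the optimal robust value of every $f$-divergence ball that contains nature's choices, after the radius is multiplied by a factor $\kappa$.

We prove a sharp threshold at $\kappa=2$. With $S$ states, $A$ actions and horizon $H$, every $\kappa>2$ allows accuracy $\varepsilon$ within $\mathrm{poly}(H/\varepsilon)\log(SA)$ deployment episodes. Every $\kappa<2$ requires $\Omega(SA)$ episodes, even if the nominal model is known. With a larger absolute constant $\kappa$, $\widetilde O(H^3/\varepsilon^2)$ episodes suffice, and the exponent of $\varepsilon$ is optimal. One history dataset with partial coverage serves all divergences and radii at once.

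## 1 Introduction

A policy learned from history data or a simulator is rarely deployed in the environment that produced the data. Robust Markov decision processes (RMDPs) guard against this mismatch by maximizing the worst-case value over a ball of transition kernels around a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Shi and Chi (2022) showed that, for a given Kullback–Leibler (KL) ball, pessimistic robust value iteration learns such a policy from offline data with partial coverage.

A guarantee of this kind is only as useful as the ball. If the ball misses the deployed environment, the guarantee says nothing. If the ball has the wrong shape, it may have to be very large to contain that environment, and the policy becomes needlessly cautious. Shi and Chi therefore list the tuning of both the size and the metric of the uncertainty set as an open problem. Tuning needs observations from the deployed environment, and these are scarce. We are led to ask:

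> *Can one algorithm compete with the best divergence and the best radius, using far fewer deployment episodes than there are state-action pairs?*

### 1.1 Challenges and premises in tuning the uncertainty set

Three features make the problem difficult.

- *The candidates are incomparable.* Balls of one divergence are nested. Balls of different divergences form an infinite-dimensional family with no such order.
- *The constraints are one-sided.* Nature may behave well for a long time and then change, so the ball cannot be identified from data.
- *Few rows of the kernel are observed.* Evidence from one state-action pair has to be used at pairs that were never visited.

Our starting point is that the change from $P$ to $Q$ can be summarized by one unimodal curve, and every $f$-divergence is an integral of that curve. On each side of the mode, the superlevel sets of any two such curves are nested. Suppose two candidate balls are violated, possibly at different states, by perturbations with similarly distributed costs. Then every part of the cost can be charged to one of the two perturbations under the *other* divergence. If both violations exceed twice the radius, one perturbation also refutes the other candidate.

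### 1.2 Main contributions

We measure the average return over $K$ deployment episodes against the optimal robust value at radius $\kappa\sigma$. Here $(f,\sigma)$ is any pair whose ball contains nature's choices.

- For every $\kappa>2$, our algorithm DRVI-Tune reaches accuracy $\varepsilon$ with $\mathrm{poly}(H/\varepsilon)\log(SA)$ episodes, simultaneously for all $(f,\sigma)$. This count needs no regularity of $f$ beyond convexity and no lower bound on transition probabilities.
- For $\kappa=50$, its gap is $\widetilde O(\sqrt{H^3/K})$. The rate $K^{-1/2}$ cannot be improved even when the divergence is known.
- For every $\kappa<2$, all algorithms need $\Omega(SA)$ episodes. For every $\kappa$, they need $\Omega(\log SA)$.
- If the nominal model is learned offline, the upper bounds gain one term, controlled by the robust single-policy clipped concentrability of Shi and Chi.

| Result | Radius factor | Deployment episodes |
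|---|---|---|
| Tian et al. (2021) | $1$ | $\widetilde O(\mathrm{poly}(H)\,SA/\varepsilon^3)$ |
| Appel and Kosoy (2025) | $1$ | $\widetilde O(\mathrm{poly}(H)\,S^3A/\varepsilon^2)$ |
| Theorem 2(a) | $\kappa<2$ | $\Omega(SA)$ |
| Remark 1 | $2$ | $C(H,\varepsilon)\log(SA)$ |
| Theorem 1(a) | $\kappa>2$ | $\mathrm{poly}(H/\varepsilon)\log(SA)$ |
| Theorem 1(b) | $50$ | $\widetilde O(H^3/\varepsilon^2)$ |
| Theorem 2(b, c) | any fixed $\kappa$ | $\Omega(\log SA)$ and $\Omega(H^2/\varepsilon^2)$ |

*Table 1. Episodes needed for accuracy $\varepsilon$ when the uncertainty set is unknown. The first two rows use no nominal model and allow general rectangular sets. The other rows are stated for a known nominal model.*

### 1.3 Related works

**Robust RL with a given uncertainty set.** Sample complexity bounds are available for offline data (Shi and Chi, 2022; Blanchet et al., 2023) and for generative models (Shi et al., 2023; Wang et al., 2026). All of them fix the divergence and the radius in advance. Our planning step and offline analysis follow the pattern of Shi and Chi's algorithm DRVI-LCB.

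**Learning against an unknown uncertainty set.** Lim et al. (2013) learn which state-action pairs are adversarial. Tian et al. (2021) and Appel and Kosoy (2025) compete with the robust value of an unknown tabular RMDP, at a cost polynomial in $SA$. We use their notion of regret, relaxed by the factor $\kappa$. Engelen et al. (2026) build a portfolio of policies offline and select from it online.

**Techniques.** Our forecaster is a KL version of the robust universal estimator of Appel and Kosoy. Our sampling rule follows feel-good Thompson sampling (Zhang, 2022). Its analysis borrows from information ratios (Russo and Van Roy, 2016) and feedback graphs (Alon et al., 2017). The integral representation of $f$-divergences (see Liese and Vajda, 2006) and the clipping of likelihood ratios (Huber, 1965) are classical. The main new ingredients are the comparison between divergences in Lemma 2 and the matching lower bound.

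### 1.4 Notation and paper organization

For a distribution $Q$ and a function $V$, let $QV=\sum_sQ(s)V(s)$. We write $\mathsf{TV}$ for total variation distance and $\mathrm{dist}(Q,\mathcal B)=\min_{Q'\in\mathcal B}\mathsf{TV}(Q,Q')$. The letter $C$ denotes universal constants, and $\widetilde O$ hides logarithmic factors. We call $(0,1)$ and $[1,\infty)$ the lower and upper *sides*, and order each side outward from $1$.

Section 2 formulates the problem, Section 3 gives the algorithm and the theorems, and Section 4 lists open questions. The appendices contain the proofs.

## 2 Problem formulation: RMDPs with an unknown uncertainty set

### 2.1 Distributionally robust MDPs

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, initial state $s_1$ and known rewards $r_h(s,a)\in[0,1]$. The nominal kernel $P^0$ has rows $P^0_{h,s,a}$.

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(Q\|P)=\sum_sP(s)f(Q(s)/P(s))$. We use the conventions $f(0)=f(0+)$, $0f(0/0)=0$, and $0f(q/0)=q\lim_{x\to\infty}f(x)/x$ for $q>0$. Examples include KL, reverse KL, $\chi^2$, total variation and squared Hellinger distance. For $\sigma>0$, put
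$$\mathcal U^{f,\sigma}(P)=\{Q:D_f(Q\|P)\le\sigma\},\qquad \mathcal U^{f,\sigma}=\bigotimes_{h,s,a}\mathcal U^{f,\sigma}(P^0_{h,s,a}).$$
The optimal robust value satisfies $V^{\star,f,\sigma}_{H+1}=0$ and
$$V_h^{\star,f,\sigma}(s)=\max_a\Big\{r_h(s,a)+\min_{Q\in\mathcal U^{f,\sigma}(P^0_{h,s,a})}QV^{\star,f,\sigma}_{h+1}\Big\}.$$
A deterministic greedy policy for this recursion is optimal (Iyengar, 2005).

### 2.2 Deployment

The learner plays $K$ episodes and observes its trajectories. At every step, nature chooses the law of the next state, possibly using the whole past. Nature is *$(f,\sigma)$-bounded* if this law always lies in $\mathcal U^{f,\sigma}(P^0_{h,s,a})$ for the current $(h,s,a)$.

**Goal.** Let $Y_k$ be the return of episode $k$. Without knowing $f$ or $\sigma$, the learner wants to control
$$\mathsf{Gap}_\kappa(f,\sigma)=V_1^{\star,f,\kappa\sigma}(s_1)-\frac1K\,\mathbb E\sum_{k=1}^KY_k$$
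for every pair $(f,\sigma)$ that bounds nature. It thus competes with the most favorable valid description of the mismatch. If nature uses a fixed kernel, the same guarantee holds in expectation for one policy drawn uniformly from those played.

### 2.3 Information about the nominal model

Before deployment, the learner has a kernel $\widehat P$ and penalties $b_h(s,a)\in[0,1]$. We call $(\widehat P,b)$ *valid* if, entrywise in every row,
$$\widehat P\ge(1-b)P^0\qquad\text{and}\qquad P^0\ge(1-b)\widehat P.\tag{1}$$
A known nominal model corresponds to $b=0$. A row without data can be given $b=1$.

Let $\pi^\star$ be a greedy optimal policy for $\mathcal U^{f,\kappa\sigma}$. The offline error is
$$\mathsf{Off}=H\max_{P\in\mathcal U^{f,\kappa\sigma}}\mathbb E_{\pi^\star,P}\sum_{h=1}^Hb_h(s_h,a_h).$$

## 3 Algorithm and theory

### 3.1 Building a finite family of candidate divergences

The *profile* of $Q$ relative to $P$ is
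$$E_{Q,P}(x)=\begin{cases}\max_B\{Q(B)-xP(B)\},&x\ge1,\\ \max_B\{xP(B)-Q(B)\},&0<x<1,\end{cases}$$
where $B$ ranges over sets of states. It is continuous, takes values in $[0,1]$, and is nonincreasing along each side. For a measure $\mu$ on $(0,\infty)$, define the compact convex set
$$\mathcal B^\rho_\mu(P)=\Big\{Q:\int E_{Q,P}\,d\mu\le\rho\Big\}.$$
Then $\mathcal U^{f,\rho\sigma}(P)=\mathcal B^\rho_\mu(P)$ for $\mu=f''/\sigma$ (Appendix A). One measure therefore encodes both the metric and the size.

Fix $\rho\ge1$ and $\xi,\eta\in(0,1/2]$, and put $t_h(s,a)=b_h(s,a)+2\eta$.

**Lemma 1.** *From $\widehat P$ one can construct a set $\mathcal N$ of finite, finitely supported measures with*
$$\log|\mathcal N|\le\frac C\xi\log\frac\rho{\xi\eta}\log\frac{HSA}\eta$$
*and the following property. Suppose (1) holds and $\kappa\ge(1+\xi)\rho+2\xi$. For every $(f,\sigma)$ there is $\nu^\star\in\mathcal N$ such that, in every row:*

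1. *every $Q\in\mathcal U^{f,\sigma}(P^0)$ satisfies $\mathrm{dist}(Q,\mathcal B^1_{\nu^\star}(\widehat P))\le t$;*
2. *every $Q\in\mathcal B^\rho_{\nu^\star}(\widehat P)$ satisfies $\mathrm{dist}(Q,\mathcal U^{f,\kappa\sigma}(P^0))\le t$.*

### 3.2 DRVI-Tune: planning with large balls and testing small ones

**Pessimistic planning.** For each $\nu\in\mathcal N$, set $V^\nu_{H+1}=0$ and
$$V_h^\nu(s)=\max_a\Big\{r_h(s,a)+\Big(\min_{Q\in\mathcal B_\nu^\rho(\widehat P_{h,s,a})}QV^\nu_{h+1}-80Ht_h(s,a)\Big)_+\Big\}.\tag{2}$$
Let $\pi^\nu$ be a greedy policy and $v_\nu=V^\nu_1(s_1)/H\in[0,1]$.

**Violations and evidence.** Each step of deployment produces a *record* $z=(\nu,P,t,R)$. It consists of the candidate in use, the current row of $\widehat P$, its tolerance $t\ge2\eta$, and a positive forecast $R$ of the next state.

The *violation* of a record is
$$\Delta(z)=d\cdot\mathbf 1\{d>80t\},\qquad d=\mathrm{dist}(R,\mathcal B^\rho_\nu(P)).$$
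Its *evidence* against a candidate $\nu'$ is
$$I(z,\nu')=\min_{Q\in\mathcal C_{\nu'}(P,t)}\mathsf{KL}(Q\|R),\qquad \mathcal C_{\nu'}(P,t)=\{Q:\mathrm{dist}(Q,\mathcal B^1_{\nu'}(P))\le t\}.$$
Violations are measured at radius $\rho$ and evidence at radius $1$. The next lemma is the core of the analysis. Its bounds do not involve $S$, $A$ or $|\mathcal N|$.

**Lemma 2.** *Let $\rho=(1+\xi)(2+\xi)$ or $\rho=45$. The records with $\Delta(z)>0$ can be split into finitely many classes $c$, with numbers $\theta_c,e_c>0$, as follows. Any records $z,z'$ in class $c$, with candidates $\nu,\nu'$, satisfy*
$$e_c\le\Delta(z)\le4\theta_c,\qquad\max\{I(z,\nu'),I(z',\nu)\}\ge e_c.$$
*Moreover, $1+\sum_c16\theta_c^2/e_c\le\Gamma$, where*
$$\Gamma=\eta^{-C/\xi^2}\ \text{ if }\rho=(1+\xi)(2+\xi),\qquad\Gamma=C\log(1/\eta)\ \text{ if }\rho=45.$$

**Algorithm 1 (DRVI-Tune).** Put
$$\Lambda=1+\log(|\mathcal N|+1),\qquad\alpha=\sqrt{8\Lambda/(KH)},\qquad\beta=\sqrt{\Lambda/(5H\Gamma K)}.$$
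Introduce an extra index $\circ$, and initialize $\omega_j=1/(|\mathcal N|+1)$ for $j\in\mathcal N\cup\{\circ\}$. In episode $k=1,\dots,K$:

1. Draw $\nu_k$ from $p_k(\nu)\propto\exp\big(\beta(k-1)v_\nu-\sum_{k'<k}\ell_{k'}(\nu)\big)$.
2. For $h=1,\dots,H$:
   - Play $a_h=\pi_h^{\nu_k}(s_h)$. Let $P=\widehat P_{h,s_h,a_h}$ and $t=t_h(s_h,a_h)$.
   - Set $\chi_h=\mathbf 1\{\sum_{h'<h}\Delta(z_{h'})<1\}$ and $\phi_h=\chi_hV^{\nu_k}_{h+1}/H$.
   - Let $R_h$ be a positive distribution minimizing
   $$\frac{\|\omega\|_1}{KH}\mathsf{KL}(\mathsf{unif}\|R)-\omega_\circ\log\big(Re^{-\alpha\phi_h}\big)+\sum_{\nu\in\mathcal N}\omega_\nu\min_{Q\in\mathcal C_\nu(P,t)}\mathsf{KL}(Q\|R).\tag{3}$$
   - Let $Q_\nu$ be the inner minimizers at $R_h$, and let $Q_\circ(s)\propto R_h(s)e^{-\alpha\phi_h(s)}$. Set $z_h=(\nu_k,P,t,R_h)$.
   - Observe $s_{h+1}$ and multiply each $\omega_j$ by $Q_j(s_{h+1})/R_h(s_{h+1})$.
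3. Set $\ell_k(\nu)=\min\{1,\sum_hI(z_h,\nu)\}$ for all $\nu\in\mathcal N$.

The sampling rule favors candidates that promise a high value and have attracted little evidence against them.

### 3.3 Performance guarantees

**Theorem 1.** *Suppose $(\widehat P,b)$ is valid. The following hold for every $(f,\sigma)$ and every $(f,\sigma)$-bounded nature.*

*(a) Let $\kappa>2$ and $\varepsilon\in(0,1]$. Run Algorithm 1 with $\xi=\min\{\frac12,\frac{\kappa-2}{10}\}$, $\rho=(1+\xi)(2+\xi)$ and $\eta=\varepsilon/(324H^2)$. There is $c_\kappa$, depending only on $\kappa$, such that*
$$\mathsf{Gap}_\kappa(f,\sigma)\le\varepsilon+81\,\mathsf{Off}\qquad\text{whenever }K\ge(2H/\varepsilon)^{c_\kappa}\log(2SA).$$

*(b) Let $\kappa=50$. Run Algorithm 1 with $\xi=1/10$, $\rho=45$ and $\eta=1/(2HK)$. Then*
$$\mathsf{Gap}_{50}(f,\sigma)\le C\sqrt{\frac{H^3\log^2(2HK)\log(2HSAK)}K}+81\,\mathsf{Off}.$$

**Remark 1.** The endpoint $\kappa=2$ also needs only logarithmically many episodes in $SA$. Mixing with $P$ moves any member of $\mathcal U^{f,(2+\zeta)\sigma}(P)$ into $\mathcal U^{f,2\sigma}(P)$ at total variation cost at most $\zeta/2$. The two optimal values thus differ by at most $H^2\zeta/2$. Apply part (a) with $\kappa=2+\varepsilon/H^2$ and accuracy $\varepsilon/2$. For a known nominal model, this gives $\mathsf{Gap}_2\le\varepsilon$ after $C(H,\varepsilon)\log(2SA)$ episodes.

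**History data with partial coverage.** Suppose we have $N$ independent trajectories of a behavior policy under $P^0$, with occupancies $d_h^{\mathsf b}(s,a)$. Following Shi and Chi, we use these quantities.

- $d^{\mathsf b}_{\min}$ is the smallest positive behavior occupancy.
- $P^{\mathsf b}_{\min}$ is the smallest positive entry of $P^0$ in the rows with $d^{\mathsf b}_h(s,a)>0$.
- $P^\star_{\min}$ is the smallest positive entry of $P^0$ in the rows $(h,s,\pi_h^\star(s))$.
- With $d_h^{\star,P}$ the occupancy of $\pi^\star$ under $P$, and $0/0=0$,
$$C^\star_{\mathsf{rob}}=\max_{h,s,a}\ \max_{P\in\mathcal U^{f,\kappa\sigma}}\frac{\min\{d_h^{\star,P}(s,a),1/S\}}{d_h^{\mathsf b}(s,a)}.$$

Let $\iota=\log(4HS^2A/\delta)$. For a row visited $n>0$ times, let $\widehat P$ be the empirical law, let $\widehat P_{\min}$ be its smallest positive entry, and set
$$b=\min\Big\{1,\sqrt{5\iota/(n\widehat P_{\min})}\Big\}.$$
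For an unvisited row, take $\widehat P$ uniform and $b=1$.

**Corollary 1.** *Let $N\ge24\iota/(d^{\mathsf b}_{\min}P^{\mathsf b}_{\min})$. With probability at least $1-\delta$, this $(\widehat P,b)$ is valid and, for all $(f,\sigma)$ simultaneously,*
$$\mathsf{Off}\le H^2\sqrt{\frac{40\,S\,C^\star_{\mathsf{rob}}\,\iota}{P^\star_{\min}N}}.$$

Thus all polynomial dependence on $S$ is paid in history data.

We turn to lower bounds, in which the learner knows $P^0$ exactly. Say that *a gap of $x$ is unavoidable* if there is a nominal MDP on which every learner has $\mathsf{Gap}_\kappa(f,\sigma)\ge x$ for some $(f,\sigma)$ and some fixed deployed kernel in $\mathcal U^{f,\sigma}$.

**Theorem 2.** *In (a) and (b), let $S\ge6$, $A\ge2$ and $H\ge2+2\log_2S$.*

*(a) If $1\le\kappa<2$ and $K\le(2-\kappa)SA/32$, a gap of $(2-\kappa)^2H/192$ is unavoidable.*

*(b) If $\kappa\ge1$ and $K\le\log_3(SA/16)$, a gap of $H/(48(\kappa+2))$ is unavoidable.*

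*(c) For all $\kappa\ge1$, $H\ge2$ and $K\ge1$, a gap of $(H-1)/(32\sqrt K)$ is unavoidable with four states and two actions, even if the divergence is known to be KL.*

*(d) Let $\kappa=1$ and let $d$ be even. If $K\le e^{d/16}/(16d^2)$, a gap of $1/(32d^2)$ is unavoidable on an MDP with $H=2$, $\log(SA)=O(d)$, and all positive nominal probabilities at least $1/(2d)$.*

Two conclusions follow.

- The number of deployment episodes needed drops from at least linear in $SA$ to logarithmic in $SA$ exactly at $\kappa=2$.
- The instances in (a) and (b) use nominal probabilities that are exponentially small in $SA$. Part (d) shows that some enlargement of the radius is needed even without rare transitions: with none, accuracy $\varepsilon$ can require $\exp(\Omega(\varepsilon^{-1/2}))$ episodes.

## 4 Conclusion

The divergence and the radius of an RMDP can be tuned together from a logarithmic number of deployment episodes, at the price of doubling the radius. No smaller factor works in general. Several questions remain.

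- *Sharper rates.* We do not know the least $\kappa$ that permits the rate $K^{-1/2}$, or whether the dependence on $H/\varepsilon$ is polynomial at $\kappa=2$. Up to logarithms, Theorems 1(b) and 2(c) differ by a factor $\sqrt H$.
- *Computation.* Algorithm 1 maintains quasi-polynomially many candidates. A polynomial-time version is open.
- *Other metrics.* Wasserstein balls with an unknown ground metric are not described by a single profile and need a different argument.

## References

Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*.

Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

Blanchet, J., Lu, M., Zhang, T., and Zhong, H. (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.

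Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.

Engelen, K., Junges, S., Pérez, G. A., and Suilen, M. (2026). Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*.

Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*.

Lim, S. H., Xu, H., and Mannor, S. (2013). Reinforcement learning in robust Markov decision processes. *NeurIPS*.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.

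Shi, L. and Chi, Y. (2022). Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. arXiv:2208.05767, revised December 2023.

Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

Tian, Y., Wang, Y., Yu, T., and Sra, S. (2021). Online learning in unknown Markov games. *ICML*.

Wang, Y., Deng, Z., Bastian, N. D., and Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.

Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.

## Appendix A. Preliminaries

### A.1 Properties of profiles

Let $f''$ be the second derivative of $f$ as a measure. Taylor's formula for convex functions reads
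$$f(y)=f'_-(1)(y-1)+\int_{[1,\infty)}(y-x)_+f''(dx)+\int_{(0,1)}(x-y)_+f''(dx).$$
The profile equals $\sum_s(Q(s)-xP(s))_+$ on the upper side and $\sum_s(xP(s)-Q(s))_+$ on the lower side. Summing over states cancels the linear term and gives $D_f(Q\|P)=\int E_{Q,P}\,df''$.

**Lemma 3.** *For $t>0$, we have $\mathrm{dist}(Q,\mathcal B^\rho_\mu(P))\le t$ if and only if $\int(E_{Q,P}-t)_+\,d\mu\le\rho$.*

*Proof.* The bound $|E_{Q,P}-E_{Q',P}|\le\mathsf{TV}(Q,Q')$ gives the forward implication. For the converse, we construct $Q'$ with $\mathsf{TV}(Q,Q')\le t$ and $E_{Q',P}=(E_{Q,P}-t)_+$.

If $t\ge E_{Q,P}(1)=\mathsf{TV}(Q,P)$, take $Q'=P$. Otherwise make two changes to $Q$.

- Choose $x_-<1$ with $E_{Q,P}(x_-)=t$, and raise $Q$ to $\max\{Q,x_-P\}$. This adds mass $t$.
- If $Q$ has mass at least $t$ on $\{P=0\}$, remove mass $t$ from there. If not, choose $x_+>1$ with $E_{Q,P}(x_+)=t$, and lower $Q$ to $\min\{Q,x_+P\}$. This removes mass $t$.

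The changes affect disjoint states, and neither moves an entry across $P$. Each replaces the profile on its own side by $(E_{Q,P}-t)_+$. ∎

### A.2 Kullback–Leibler divergence

We use $\mathsf{KL}(Q\|R)\ge2\,\mathsf{TV}(Q,R)^2$ and $\mathsf{KL}(Q\|R)\ge\sum_s(\sqrt{Q(s)}-\sqrt{R(s)})^2$. The second inequality implies, for every set $B$,
$$|Q(B)-R(B)|\le2\sqrt{R(B)\,\mathsf{KL}(Q\|R)}+\mathsf{KL}(Q\|R).\tag{4}$$
We also use the projection inequality of Csiszár (1975). If $R>0$ and $Q'$ minimizes $\mathsf{KL}(\cdot\|R)$ over a closed convex set, then every $Q$ in that set satisfies
$$\mathbb E_{s\sim Q}\log\frac{Q'(s)}{R(s)}\ge\mathsf{KL}(Q'\|R).\tag{5}$$

## Appendix B. Analysis: upper bounds

### B.1 Proof of Theorem 1

Both parameter choices satisfy $\kappa\ge(1+\xi)\rho+2\xi$. Fix $(f,\sigma)$ and take $\nu^\star$ from Lemma 1. Write $V^\star=V^{\star,f,\kappa\sigma}$. We omit episode indices on quantities defined within an episode.

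**Step 1: the value promised by $\nu^\star$.** Let $P^{\inf}\in\mathcal U^{f,\kappa\sigma}$ have rows that minimize $QV_{h+1}^{\nu^\star}$. Take $a=\pi_h^\star(s)$ in (2) and apply part 2 of Lemma 1. This gives
$$V_h^{\nu^\star}(s)\ge r_h(s,a)+P^{\inf}_{h,s,a}V_{h+1}^{\nu^\star}-81Ht_h(s,a).$$
Also $V^\star_h(s)\le r_h(s,a)+P^{\inf}_{h,s,a}V^\star_{h+1}$. Subtracting and iterating over $h$ yields
$$V_1^\star(s_1)-Hv_{\nu^\star}\le81\,\mathsf{Off}+162H^2\eta.\tag{6}$$

**Step 2: the quality of the forecasts.** The terms of (3) are nonnegative and continuous on positive distributions, and the first diverges at the boundary. Hence a minimizer exists.

Note that $-\log(Re^{-\alpha\phi_h})=\min_Q\{\mathsf{KL}(Q\|R)+\alpha Q\phi_h\}$, with minimizer $Q_\circ$ at $R=R_h$. Freezing all inner minimizers gives an upper bound on (3) that is tight at $R_h$. So $R_h$ also minimizes this upper bound. Up to a constant it is a weighted sum of divergences $\mathsf{KL}(\cdot\|R)$, which is minimized by the corresponding mixture:
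$$R_h=\frac{\frac{\|\omega\|_1}{KH}\mathsf{unif}+\sum_j\omega_jQ_j}{(1+\frac1{KH})\|\omega\|_1}.$$
Each update therefore multiplies $\|\omega\|_1$ by at most $1+1/(KH)$. No weight exceeds $\exp(1)$, so for every $j$,
$$\sum_{k,h}\log\frac{Q_j(s_{h+1})}{R_h(s_{h+1})}\le\Lambda.$$

By part 1 of Lemma 1, nature's law always lies in $\mathcal C_{\nu^\star}(P,t)$. Taking $j=\nu^\star$ and using (5) gives
$$\mathbb E\sum_k\ell_k(\nu^\star)\le\mathbb E\sum_{k,h}I(z_h,\nu^\star)\le\Lambda.\tag{7}$$
For $j=\circ$, Hoeffding's lemma shows that each summand is at least $\alpha(R_h\phi_h-\phi_h(s_{h+1}))-\alpha^2/8$. Hence
$$\sum_{k,h}\big(R_h\phi_h-\phi_h(s_{h+1})\big)\le\frac\Lambda\alpha+\frac{\alpha KH}8=\sqrt{\Lambda KH/2}.\tag{8}$$

**Step 3: optimism of the sampling rule.** By Cauchy–Schwarz, Hoeffding's lemma, and $\exp(-2x)\le1-0.8x$ on $[0,1]$,
$$\log\langle p_k,e^{\beta v-\ell_k}\rangle\le\tfrac12\log\langle p_k,e^{2\beta v}\rangle+\tfrac12\log\langle p_k,e^{-2\ell_k}\rangle\le\beta\langle p_k,v\rangle+\frac{\beta^2}4-0.4\langle p_k,\ell_k\rangle.$$
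The left sides telescope, and their sum is at least $\beta Kv_{\nu^\star}-\sum_k\ell_k(\nu^\star)-\log|\mathcal N|$.

Let $\mathbb E_k$ denote expectation given the history before episode $k$, and put $L_k=\mathbb E_k\langle p_k,\ell_k\rangle$. Using (7),
$$\mathbb E\sum_k(v_{\nu^\star}-v_{\nu_k})\le\frac{2\Lambda}\beta+\frac{\beta K}4-\frac{0.4}\beta\,\mathbb E\sum_kL_k.\tag{9}$$

**Step 4: from promised values to returns.** The distance from $R_h$ to the planning ball is at most $\Delta(z_h)+80t$. Thus (2) implies
$$V_h^{\nu_k}(s_h)\le r_h(s_h,a_h)+R_hV_{h+1}^{\nu_k}+H\Delta(z_h).$$
Put $D_k=\sum_h\chi_h\Delta(z_h)$. By the definition of $\chi_h$, we have $D_k\le2$.

Sum the display over the steps with $\chi_h=1$. If these are not all $H$ steps, then $D_k\ge1$, and the remaining value is at most $H\le HD_k$. Therefore
$$v_{\nu_k}-\frac{Y_k}H\le2D_k+\sum_h\big(R_h\phi_h-\phi_h(s_{h+1})\big).\tag{10}$$

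**Step 5: violations produce evidence.** Since $D_k\le2$, every $\nu'$ satisfies
$$\ell_k(\nu')\ge\tfrac12\sum_h\chi_h\min\{I(z_h,\nu'),\Delta(z_h)\}.$$
Condition on the history before episode $k$. Let $\mathsf p_{h,c}$ be the probability that $\chi_h=1$ and $z_h$ lies in class $c$ of Lemma 2. Take an independent copy of the episode, marked by primes. Its candidate $\nu'$ has law $p_k$, so $L_k=\mathbb E_k\ell_k(\nu')$. By symmetry between the two copies, and then Lemma 2,
$$L_k\ge\frac14\sum_h\mathbb E_k\Big[\chi_h\min\{I(z_h,\nu'),\Delta(z_h)\}+\chi'_h\min\{I(z'_h,\nu_k),\Delta(z'_h)\}\Big]\ge\frac14\sum_{h,c}e_c\,\mathsf p_{h,c}^2.$$
Cauchy–Schwarz now gives
$$\mathbb E_kD_k\le\sum_{h,c}4\theta_c\,\mathsf p_{h,c}\le2\sqrt{H\Gamma L_k}.\tag{11}$$

**Step 6: combining the bounds.** For all $L\ge0$, we have $4\sqrt{H\Gamma L}-0.4L/\beta\le10\beta H\Gamma$. By (8)–(11) and the choice of $\beta$,
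$$Kv_{\nu^\star}-\frac1H\mathbb E\sum_kY_k\le\frac{2\Lambda}\beta+\beta K\Big(\frac14+10H\Gamma\Big)+\sqrt{\frac{\Lambda KH}2}\le10\sqrt{H\Gamma\Lambda K}.$$
Together with (6), this gives
$$\mathsf{Gap}_\kappa(f,\sigma)\le10\sqrt{H^3\Gamma\Lambda/K}+162H^2\eta+81\,\mathsf{Off}.$$
In case (a), $162H^2\eta=\varepsilon/2$, and Lemmas 1 and 2 give $\Gamma\Lambda\le(2H/\varepsilon)^{O_\kappa(1)}\log(2SA)$. In case (b), $162H^2\eta=81H/K$ and $\Gamma\Lambda\le C\log^2(2HK)\log(2HSAK)$. Both claims follow. ∎

### B.2 Proof of Lemma 1

**Step 1: changing the center.** Suppose $P'\ge(1-b)P$. For $x\ge1$,
$$Q(B)-xP'(B)\le(1-b)\big(Q(B)-xP(B)\big)+b\le E_{Q,P}(x)+b.$$
For $x<1$, the two profiles differ by at most $\mathsf{TV}(P,P')\le b$. Thus (1) gives $|E_{Q,P^0}-E_{Q,\widehat P}|\le b$ in each row.

**Step 2: rounding locations.** Define
$$\Phi(x)=\sum_{h,s,a,s'}\min\{1,x\widehat P_{h,s,a}(s')\}\le HS^2A.$$
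Fix a row $P$ of $\widehat P$ and let $E=E_{Q,P}$. On the upper side, $E(x)=1-\sum_s\min\{Q(s),xP(s)\}$. On the lower side, $E$ is 1-Lipschitz and $\Phi$ has slope at least one. So $|E(x)-E(x')|\le|\Phi(x)-\Phi(x')|$ within each side.

Group the points of each side by $\lfloor\Phi/\eta\rfloor$, and choose a representative $\bar x$ of each group. The set $X$ of representatives has at most $2HS^2A/\eta+2$ elements. In every row and for every $Q$,
$$|E_{Q,P^0}(x)-E(\bar x)|\le b+\eta.\tag{12}$$

**Step 3: rounding masses.** Let $n$ be the least integer with $\xi(1+\xi)^n>\rho/\eta$, and let
$$G=\{0\}\cup\{\xi(1+\xi)^i:0\le i\le n\}.$$
Let $\mathcal N$ consist of the measures on $X$ whose cumulative masses along each side lie in $G$. Such a measure is determined by where each level is first reached, if at all. Hence $|\mathcal N|\le(|X|+1)^{2(n+1)}$, which gives the stated size.

Let $\mu=f''/\sigma$, and let $\bar\mu$ be its image under $x\mapsto\bar x$, with infinite atoms allowed. Define $\nu^\star$ by rounding the cumulative masses of $\bar\mu$ down to $G$. The set $\{E>u\}$ meets each side in an initial segment. Therefore $\nu^\star(E>u)\le\bar\mu(E>u)$, and
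$$\bar\mu(E>u)\le(1+\xi)\nu^\star(E>u)+2\xi\qquad\text{whenever }\nu^\star(E>u)\le\rho/\eta.$$

If $Q\in\mathcal U^{f,\sigma}(P^0)$, then (12) gives
$$\int(E-t)_+\,d\nu^\star\le\int(E-t)_+\,d\bar\mu\le\int E_{Q,P^0}\,d\mu\le1.$$
If $Q\in\mathcal B^\rho_{\nu^\star}(\widehat P)$, then $\nu^\star(E>u)\le\rho/\eta$ for $u\ge\eta$ by Markov's inequality. So
$$\int(E_{Q,P^0}-t)_+\,d\mu\le\int_\eta^1\bar\mu(E>u)\,du\le(1+\xi)\rho+2\xi\le\kappa.$$
Lemma 3 turns these bounds into the two claims. ∎

### B.3 Proof of Lemma 2

Take a record $z=(\nu,P,t,R)$ with $\Delta(z)>0$, and write $E=E_{R,P}$. Let $\theta$ be the power of two with $2\theta<\Delta(z)\le4\theta$. By the definition of $\Delta$ and Lemma 3,
$$t<\theta/20,\qquad40\eta<\theta<1/2,\qquad\int(E-2\theta)_+\,d\nu>\rho.\tag{13}$$
There are $O(\log(1/\eta))$ possible values of $\theta$. We give each record a label that includes $\theta$, and a class consists of the records with one label. Primes refer to a second record in the same class.

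We use one rounding fact twice. For $w\in[0,\infty)^n$ and $\gamma>0$,
$$\sum_i\lfloor w_i/\gamma\rfloor>\|w\|_1/\gamma-n.\tag{14}$$

#### B.3.1 The case $\rho=(1+\xi)(2+\xi)$

Let $u_i=\theta(1+\xi)^i$, and let $n$ be the least integer with $u_n\ge1$. For each side $\pm$ and each $1\le i\le n$, let $J_{\pm,i}$ be the part of $\{E>u_i\}$ on that side. Set
$$w_{\pm,i}=(u_i-u_{i-1})\,\nu(J_{\pm,i}).$$
Since $u_1\le2\theta$, (13) gives
$$\rho<\sum_{i=1}^n(u_{i+1}-u_i)\,\nu(E>u_i)=(1+\xi)\|w\|_1.$$
So $\|w\|_1>2+\xi$. Put $\gamma=\xi/(2n)$ and $l=\lfloor2/\gamma\rfloor+1$. By (14), applied in dimension $2n$, there is a nonnegative integer vector $m$ with $\|m\|_1=l$ and $\gamma m\le w$. The label is $(\theta,m)$.

The sets $J_{\pm,i}$ and $J'_{\pm,i}$ are initial segments of the same side, so one contains the other. Hence
$$\begin{aligned}\int(E-\theta)_+\,d\nu'+\int(E'-\theta)_+\,d\nu&\ge\sum_{\pm,i}(u_i-u_{i-1})\big(\nu'(J_{\pm,i})+\nu(J'_{\pm,i})\big)\\&\ge\sum_{\pm,i}\min\{w_{\pm,i},w'_{\pm,i}\}\ \ge\ \gamma l\ >\ 2.\end{aligned}$$
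One of the two integrals exceeds $1$, say the first. By Lemma 3, $\mathrm{dist}(R,\mathcal B^1_{\nu'}(P))>\theta$. Pinsker's inequality then gives $I(z,\nu')\ge2(\theta-t)^2\ge\theta^2$.

Take $e_c=\theta^2$, which is at most $\Delta(z)$. For each $\theta$ there are at most $2^{l+2n}$ labels, and $l+2n=O(\xi^{-2}\log(1/\eta))$. This proves the first bound.

#### B.3.2 The case $\rho=45$

Here we show that a record which needs a long label also carries more evidence.

**Step 1: the evidence level.** By (13), some side $\mathcal X$ satisfies
$$\int_{\mathcal X}E\,\mathbf 1\{E>2\theta\}\,d\nu>45/2.$$
Let $W=\{x\in\mathcal X:E(x)>\theta\}$. For $x\in W$, define the following.

- On the upper side, $B_x=\{R>xP\}$, $q(x)=R(B_x)$ and $\lambda(x)=P(B_x)/q(x)$. Then $E(x)=q(x)(1-x\lambda(x))$.
- On the lower side, $B_x=\{R<xP\}$, $q(x)=P(B_x)$ and $\lambda(x)=R(B_x)/q(x)$. Then $E(x)=q(x)(x-\lambda(x))$.

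In both cases $E(x)\le q(x)$ and $R(B_x)\le q(x)$, and $q$ is nonincreasing along the side. Define the nonnegative integers
$$i(x)=\lfloor\log_2(E(x)/\theta)\rfloor,\qquad j(x)=\lfloor\log_2(1/q(x))\rfloor.$$
Choose $x_0\in W$ minimizing $i+j$. Write $i_0=i(x_0)$, $j_0=j(x_0)$ and $g=i_0+j_0$, and set
$$e_c=2^g\theta^2/2500.$$
For every $x\in W$, we have $2^g\le E(x)/(\theta q(x))\le1/\theta$. Thus $e_c\le\theta\le\Delta(z)$, and
$$e_c\le\frac{E(x)^2}{2500\,q(x)}\le\frac{E(x)}{2500}.$$

Suppose $\mathsf{KL}(Q\|R)<e_c$. Then (4) gives $|Q(B_x)-R(B_x)|\le E(x)/20$ on $W$. Since also $t<E(x)/20$, we get $E_{Q,P}-t\ge0.9E$ on $W$. By Lemma 3, it follows that
$$\int_WE\,d\nu'>\frac{10}9\quad\Longrightarrow\quad I(z,\nu')\ge e_c.\tag{15}$$

**Step 2: comparing two profiles.** Split $W$ into $n=g+2$ cells, some possibly empty. Group the points up to and including $x_0$ by $j(x)\in\{0,\dots,j_0\}$. Group the points beyond $x_0$ by $i(x)\in\{0,\dots,i_0\}$.

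Consider two records with the same $(\theta,\mathcal X,i_0,j_0)$, and corresponding cells $J,J'$. We claim that
$$E'>E/2\text{ on }J,\qquad\text{or}\qquad E>E'/2\text{ on }J'.\tag{16}$$
This is trivial if either cell is empty, so assume neither is.

For cells indexed by $i$, the sets $\{E\ge2^i\theta\}$ and $\{E'\ge2^i\theta\}$ are nested within $\mathcal X$. If the second contains the first, then $E'\ge2^i\theta>E/2$ on $J$. The other case is symmetric.

For cells indexed by $j$, compare the finitely many values of $\lambda$ on $J$ and of $\lambda'$ on $J'$. By symmetry, suppose the smallest is $\lambda'(x')$ with $x'\in J'$. For $x\in J$, use the set $B'_{x'}$ in the maximum that defines $E'(x)$. Since $\lambda'(x')\le\lambda(x)$, this gives
$$E'(x)\ge\frac{q'(x')}{q(x)}E(x)>\frac{E(x)}2.$$
The last step holds because $q(x)$ and $q'(x')$ both lie in $(2^{-j-1},2^{-j}]$. This proves (16).

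**Step 3: the labels.** Give each cell the weight $w_J=\int_JE\,\mathbf 1\{E>2\theta\}\,d\nu$, so that $\|w\|_1>45/2$. Put $\gamma=18/n$ and $l=\lceil n/4\rceil$. By (14), there is a nonnegative integer vector $m$ with $\|m\|_1=l$ and $\gamma m\le w$. The label is $(\theta,\mathcal X,i_0,j_0,m)$.

If $E'>E/2$ on $J$, then $J\cap\{E>2\theta\}$ lies in $W'$ and contributes at least $w_J/2$ to $\int_{W'}E'\,d\nu$. The cells of each record are disjoint, so (16) yields
$$\int_WE\,d\nu'+\int_{W'}E'\,d\nu\ge\frac12\sum_J\min\{w_J,w'_{J'}\}\ge\frac{\gamma l}2\ge\frac94>\frac{20}9.$$
By (15), $\max\{I(z,\nu'),I(z',\nu)\}\ge e_c$.

**Step 4: counting.** The number of vectors $m$ is the coefficient of $y^l$ in $(1-y)^{-n}$. Evaluating at $y=1/5$ bounds it by $5^l(5/4)^n\le5\cdot1.87^n$. For each $g$, there are two sides and $g+1$ pairs $(i_0,j_0)$. For fixed $\theta$, we therefore have
$$\sum_c\frac{\theta^2}{e_c}\le25000\sum_{g\ge0}(g+1)\,1.87^{g+2}\,2^{-g}\le C.$$
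There are finitely many classes because $2^g\le1/\theta$. Summing over $\theta$ proves the second bound. ∎

### B.4 Proof of Corollary 1

Consider a row with behavior occupancy $d^{\mathsf b}>0$, visit count $n$, and smallest positive nominal entry $P_{\min}$. Given which trajectories visit this row, their next states are independent draws from it. The multiplicative Chernoff bounds and a union bound show that, with probability at least $1-\delta$, all such rows satisfy
$$n\ge\frac{Nd^{\mathsf b}}2,\qquad|\widehat P-P^0|\le\zeta P^0,\qquad\text{where }\zeta=\sqrt{\frac{3\iota}{nP_{\min}}}\le\frac12.$$
On this event, $P_{\min}/2\le\widehat P_{\min}\le3P_{\min}/2$. Hence
$$\zeta\le b\le\sqrt{20\iota/(Nd^{\mathsf b}P_{\min})}.$$
This gives (1) in these rows, and (1) is trivial in the rows with $b=1$. The event does not depend on $(f,\sigma)$.

Assume $C^\star_{\mathsf{rob}}<\infty$, since otherwise there is nothing more to prove. Let $d$ be the state occupancy of $\pi^\star$ at step $h$ under any $P\in\mathcal U^{f,\kappa\sigma}$. Then
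$$\sum_sd(s)\,b_h(s,\pi_h^\star(s))\le\sqrt{\frac{20C^\star_{\mathsf{rob}}\iota}{P^\star_{\min}N}}\sum_{s:d(s)>0}\frac{d(s)}{\sqrt{\min\{d(s),1/S\}}}.$$
By Cauchy–Schwarz, the last sum is at most $(\sum_s(1+Sd(s)))^{1/2}=\sqrt{2S}$. Summing over $h$ completes the proof. ∎

## Appendix C. Analysis: lower bounds

This appendix proves Theorem 2.

### C.1 Construction of hard problem instances for parts (a) and (b)

**The nominal MDP.** Arrange $S-3$ states in an $A$-ary tree rooted at $s_1$, of depth at most $\log_2S$. Of their state-action pairs, $S-4$ move deterministically down the edges. Call the remaining
$$n=(S-3)(A-1)+1\ge SA/4$$
pairs *arms*. Each arm leads to the three remaining states $\mathsf{good},\mathsf{mid},\mathsf{bad}$, which are absorbing. Every episode uses exactly one arm.

Fix $\zeta\in(0,1/6]$. Rewards are paid only in the last $\lfloor H/2\rfloor\ge H/3$ steps, by which time an absorbing state has been reached. The three states pay $1$, $1-\zeta$ and $0$ per step. An arm with law $Q$ therefore loses, per rewarded step,
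$$\mathsf{loss}(Q)=\zeta Q(\mathsf{mid})+Q(\mathsf{bad}).$$

Let $x_i=\zeta^{-i}$ and $y_i=\zeta^{-(2n+1-i)}$, so that one sequence increases and the other decreases. Arm $i\in\{1,\dots,n\}$ has nominal law
$$P_i(\mathsf{mid})=\frac\zeta{2x_i},\qquad P_i(\mathsf{bad})=\frac{\zeta^2}{2y_i},$$
with the remaining mass on $\mathsf{good}$.

**The divergences.** For $j\in\{1,\dots,n\}$, let
$$f_j(x)=2(x-x_j)_++\frac2\zeta(x-y_j)_++(x-y_0)_+^2.$$
The quadratic term forces $Q\ll P$, so deterministic transitions cannot be perturbed. The three states contribute to $D_{f_j}(Q\|P_i)$ as follows.

- The state $\mathsf{good}$ contributes nothing, since its likelihood ratio is at most $2\le x_j$.
- Mass $1/2$ on $\mathsf{mid}$ has ratio $x_{i+1}\le y_j$. It contributes at most $\mathbf 1\{i\ge j\}$.
- Mass $\zeta/2$ on $\mathsf{bad}$ has ratio $y_{i-1}\le y_0$. It contributes at most $\zeta+\mathbf 1\{i\le j\}$.

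On arm $j$ itself, every $Q$ satisfies
$$D_{f_j}(Q\|P_j)\ge2\Big(Q(\mathsf{mid})-\frac\zeta2\Big)+\frac2\zeta\Big(Q(\mathsf{bad})-\frac{\zeta^2}2\Big)=\frac2\zeta\,\mathsf{loss}(Q)-2\zeta.$$
Hence, over the ball of radius $\kappa\sigma$, playing arm $j$ guarantees
$$\mathsf{loss}\le\frac\zeta2(\kappa\sigma+2\zeta).\tag{17}$$

### C.2 Establishing parts (a) and (b)

**Part (a).** Take $\zeta=(2-\kappa)/8$ and $\sigma=1+\zeta$. In environment $j$, arm $j$ keeps its nominal law. Every other arm puts mass $1/2$ on $\mathsf{mid}$ and $\zeta/2$ on $\mathsf{bad}$, and so has loss $\zeta$.

For $i\ne j$, only one of the two indicators above is nonzero. Environment $j$ therefore lies in $\mathcal U^{f_j,\sigma}$. Since $\kappa\sigma+2\zeta\le2-4\zeta$, the benchmark loss in (17) is at most $\zeta-2\zeta^2$.

Until arm $j$ is used, the interaction has the same law as when all arms are perturbed. That interaction uses at most $K$ distinct arms. So for some $j$, the learner ever uses arm $j$ with probability at most $K/n\le\zeta$. Its average loss is then at least $\zeta-\zeta^2$. The gap is at least $\zeta^2H/3=(2-\kappa)^2H/192$.

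**Part (b).** Take $\zeta=\sigma=1/(2\kappa+4)$. In environment $j$, arm $j$ keeps its nominal law. Arms $i<j$ put mass $1/2$ on $\mathsf{mid}$, and arms $i>j$ put mass $\zeta/2$ on $\mathsf{bad}$. The rest of their mass goes to $\mathsf{good}$.

This environment lies in $\mathcal U^{f_j,\sigma}$. Each arm $i\ne j$ has loss $\zeta/2$, while the bound in (17) equals $\zeta/4$.

Fix the learner's random seed. Each episode has three possible outcomes, so at most $3^K\le n/4$ arms can ever be used, across all environments. Averaging over the seed, some $j$ is used in environment $j$ with probability at most $1/4$. The average loss is then at least $3\zeta/8$. The gap is at least $\zeta H/24=H/(48(\kappa+2))$. ∎

### C.3 Establishing part (c)

Let $\zeta=1/(8\sqrt K)$. The initial state pays nothing and has two actions. The safe action leads to an absorbing state with reward $1/2-\zeta$. The risky action leads to absorbing states with rewards $1$ and $0$, each with nominal probability $1/2$.

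The first environment is the nominal one. It lies in every KL ball, and its benchmark tends to $(H-1)/2$ as $\sigma\downarrow0$. In the second environment, the risky action succeeds with probability $1/2-2\zeta$. This lies in a KL ball of finite radius, whose benchmark is at least $(H-1)(1/2-\zeta)$.

Let $F$ be the fraction of episodes that use the risky action. The two gaps sum to at least
$$(H-1)\zeta\,(1-\mathbb E_1F+\mathbb E_2F)-o(1),$$
where the last term vanishes with the first radius. The KL divergence of the second interaction law from the first is at most $16\zeta^2K=1/4$. Pinsker's inequality gives $\mathbb E_1F-\mathbb E_2F\le8^{-1/2}<1/2$. For a small enough first radius, one gap is therefore at least $(H-1)\zeta/4$. ∎

### C.4 Establishing part (d)

**Construction.** The Gilbert–Varshamov bound gives $n\ge e^{d/16}$ binary words of length $d/2$ with pairwise Hamming distance at least $d/8$. Append to each word its complement. The resulting words $u\in\{0,1\}^d$ have weight $d/2$, and $\langle u,w\rangle\le3d/8$ for distinct words $u,w$.

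The initial state pays nothing and has one action per word. Action $u$ has the uniform nominal law $P_u$ on its own $2d$ states $(u,i,\pm)$. Let $x_i=(2i-1)/d$ for $1\le i\le d$. Define a perturbed law $Q_u$ by giving state $(u,i,\pm)$ the likelihood ratio $x_i\pm u_i/d\in[0,2]$. These ratios average to one.

For each word $w$, put
$$F_w(x)=\sum_iw_i(x-x_i)_+,\qquad f_w(x)=F_w(x)-F_w(1)+(x-2)_+^2.$$
The only possible kink within $1/d$ of $x_i$ is at $x_i$ itself. Therefore
$$D_{f_w}(Q_u\|P_u)=c_w+\frac{\langle u,w\rangle}{2d^2},\qquad c_w=\frac1d\sum_iF_w(x_i)-F_w(1)\ge0.$$
Set $\sigma_w=c_w+3/(16d)$. This divergence is at most $\sigma_w$ for $u\ne w$, and equals $\sigma_w+1/(16d)$ for $u=w$.

On the states of action $u$, let $\psi_u(s)\in[0,d/2]$ be a subgradient of $F_u$ at $Q_u(s)/P_u(s)$. Assign the rewards
$$r(s)=\frac12-\frac{\psi_u(s)-Q_u\psi_u}d\in[0,1],$$
so that $Q_ur=1/2$.

**The lower bound.** Every $Q\in\mathcal U^{f_w,\sigma_w}(P_w)$ is supported on the states of action $w$. By convexity,
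$$\sigma_w\ge D_{f_w}(Q_w\|P_w)+(Q-Q_w)\psi_w.$$
Hence $Qr\ge1/2+1/(16d^2)$, and the benchmark is at least this large.

In environment $w$, action $w$ keeps its nominal law and every other action $u$ has law $Q_u$. This environment lies in $\mathcal U^{f_w,\sigma_w}$. As in part (a), for some $w$ the learner ever uses action $w$ with probability at most $K/n$. Its average return is then at most $1/2+K/(2n)$. Since $K\le n/(16d^2)$, the gap is at least $1/(32d^2)$. ∎
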